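# The approximation threshold of non-metric capacitated facility location is 2 ln m

Claude

*Autonomous unpublished manuscript*

**Keywords:** Facility location; Approximation algorithm; Hard capacities; Hardness of approximation

**Abstract.** We study facility location with $m$ clients, hard capacities, splittable demands of arbitrary size, and arbitrary nonnegative shipping costs. For one client, Cheung and Williamson (2017) gave a greedy 2-approximation algorithm. For many clients, the guarantee of the greedy algorithm of Wolsey (1982) grows with the logarithm of the total demand. We give a randomized polynomial-time $(2+o(1))\ln m$-approximation algorithm, and we show that achieving $(2-\epsilon)\ln m$ is NP-hard for every fixed $\epsilon>0$. The same threshold, with $m$ the number of nodes, holds for source location in directed capacitated networks.

## 1. Introduction

In the capacitated facility location (CFL) problem, the input consists of a set $F$ of $n$ facilities and a set $C$ of $m$ clients. Facility $i$ has an opening cost $f_i\ge 0$ and a capacity $u_i>0$, and it can be opened at most once. Client $j$ has a demand $d_j>0$. Shipping one unit from $i$ to $j$ costs $c_{ij}\in[0,\infty]$, and these costs need not form a metric. A solution opens a set $S\subseteq F$ and chooses shipments $\sigma_{ij}\ge0$ with $\sum_{i\in S}\sigma_{ij}=d_j$ for each $j\in C$ and $\sum_j\sigma_{ij}\le u_i$ for each $i\in S$. Thus a demand may be split among facilities. We wish to minimize the sum of the *opening cost* $\sum_{i\in S}f_i$ and the *shipping cost* $\sum_{i,j}c_{ij}\sigma_{ij}$. All finite data are integers written in binary, and $D=\sum_j d_j$ is the total demand.

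The case $m=1$ is the single-demand facility location problem. Carr et al. [5] give a 2-approximation algorithm for it using flow-cover inequalities. Cheung and Williamson [7] obtain the same factor by adapting the min-knapsack algorithm of Gens and Levner [12], and extend it to an approximation scheme. These guarantees do not depend on the size of the demand. Without capacities the same is true for any number of clients: Hochbaum [16] gives a $(1+\ln m)$-approximation algorithm. The leading constant in her bound is optimal by the hardness of set cover [10,11,18]. For metric costs, constant factors are known even with capacities [1,3].

For the general problem, the published guarantees that we know of grow with the numbers in the input. They derive from Wolsey's analysis [21] of the greedy algorithm for submodular cover, which gives a factor of $O(\log D)$; see Bar-Ilan et al. [4] and Chuzhoy and Naor [8]. This factor can be polynomial in the input size. Kolliopoulos and Young [17] remove such a dependence for covering integer programs with $m$ constraints. Their bound of $O(\log m)$ does not carry over, since feasibility in CFL is described by one constraint for every *subset* of the clients.

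In this work, we determine the approximability of CFL as a function of $m$, up to lower-order terms. We give a randomized polynomial-time algorithm with ratio
$$2\ln m+O\big(\sqrt{\ln m\,\ln\ln m}\,\big),$$
whatever the number of facilities and the sizes of the demands, capacities and costs. We also show that a ratio of $(2-\epsilon)\ln m$ is NP-hard to achieve. Hard capacities therefore double the approximation threshold of the uncapacitated problem. The lower-order term hides a large constant, so for $m=1$ we do not match the factor in [7].

The algorithm uses independent randomized rounding of Wolsey's inequalities, as do Gupta and Levin [14]. It runs inside the round-or-cut framework of [1,5]. The new ingredient is a penalty for each client's unserved demand, fitted to the fractional solution. The penalties are high enough that the rounded solution rarely pays any of them. We prove that they are also low enough to remove the dependence on $D$.

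## 2. Penalties and the greedy algorithm

We first review the standard facts behind Wolsey's algorithm. We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum, and $y^+=y\vee0$. A pair $ij$ with $c_{ij}<\infty$ is an *edge*, and only edges carry shipments.

**Definition 1.** For a vector $p\in\mathbb R^C_{>0}$ of *penalties* and a set $S\subseteq F$, let
$$g_p(S)=\min\Big\{\sum_{i\in S,\,j}c_{ij}\sigma_{ij}+\sum_jp_jz_j\ :\ \sum_{i\in S}\sigma_{ij}+z_j=d_j,\ \ \sum_j\sigma_{ij}\le u_i,\ \ \sigma,z\ge0\Big\}.$$

This is a transportation problem, so it has an integral optimal solution. For a vector $\lambda\in\mathbb R^C$ of *prices*, put $\mu_i(\lambda)=\max_j(\lambda_j-c_{ij})^+$. By linear programming duality,
$$g_p(S)=\max_{0\le\lambda\le p}\Phi_S(\lambda),\qquad\text{where}\quad \Phi_S(\lambda)=\sum_jd_j\lambda_j-\sum_{i\in S}u_i\mu_i(\lambda). \tag{1}$$
The next lemma is well known; see [19,20].

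**Lemma 2.** *Problem (1) has a coordinatewise greatest maximizer $\lambda(p,S)$. It is nondecreasing in $p$ and nonincreasing in $S$. The function $g_p$ is nonincreasing and supermodular.*

**Proof.** We have $\mu_i(\lambda\vee\lambda')=\max\{\mu_i(\lambda),\mu_i(\lambda')\}$ and $\mu_i(\lambda\wedge\lambda')\le\min\{\mu_i(\lambda),\mu_i(\lambda')\}$. Hence
$$\Phi_S(\lambda)+\Phi_{S'}(\lambda')\le\Phi_{S\cap S'}(\lambda\vee\lambda')+\Phi_{S\cup S'}(\lambda\wedge\lambda').$$
Taking $\lambda,\lambda'$ optimal for $(p,S)$ and $(p,S')$ proves supermodularity.

Now let $S\subseteq S'$ and $p\ge p'$, and take $\lambda,\lambda'$ optimal for $(p,S)$ and $(p',S')$. Since $\Phi_{S'}(\lambda\wedge\lambda')\le\Phi_{S'}(\lambda')$, the vector $\lambda\vee\lambda'$ is optimal for $(p,S)$. The case $(p',S')=(p,S)$ shows that a greatest maximizer exists, and the general case shows its monotonicity. Finally, opening more facilities cannot increase $g_p$. □

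Both $g_p(S)$ and $\lambda(p,S)$ can be computed by linear programming.

Fix rational budgets $K\ge0$ and $B>0$, and suppose that some solution $(S^*,\sigma^*)$ has opening cost at most $K$ and shipping cost at most $B$. Put $h_p(S)=(g_p(S)-B)^+$.

**Lemma 3** (Wolsey [21]). *For all $p$ and $S$, the incidence vector $x$ of $S^*$ satisfies*
$$\sum_{i\notin S}\big(h_p(S)-h_p(S\cup\{i\})\big)x_i\ \ge\ h_p(S). \tag{2}$$

**Proof.** The coefficient of $x_i$ is the minimum of $h_p(S)$ and $g_p(S)-g_p(S\cup\{i\})$. By supermodularity, the latter quantities, summed over $i\in S^*\setminus S$, total at least $g_p(S)-g_p(S\cup S^*)$. This is at least $h_p(S)$, because it is nonnegative and $g_p(S\cup S^*)\le B$. Truncating each term at $h_p(S)$ preserves the inequality. □

The greedy algorithm repeatedly opens the facility that gives the largest decrease in $h_p$ per unit of opening cost. Take $p_j=2B$ for all $j$, so that $h_p(\emptyset)\le2BD$. By (2), each further expenditure of $K$ reduces $h_p$ by a constant factor. Once $h_p<B$, an integral optimal solution has $z=0$. This gives the factor $O(\log D)$.

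The analysis is tight already for one client. Let the demand be $2^k$, and let shipping be free. Take facilities of cost 1 with capacities $2^{k-1},\dots,2,1$, and one facility of cost 3 with capacity $2^k$. The greedy algorithm opens all of them. For one client, the algorithm of [7] avoids this by treating separately each facility that could complete the solution.

## 3. A $(2+o(1))\ln m$-approximation algorithm

In this section, we show how to round a point $x\in[0,1]^F$ with $\sum_if_ix_i\le K$, or else find an inequality (2) that it violates.

### 3.1. Notation and concepts

Fix a rational $\epsilon\in(0,1)$. Let $\delta=\epsilon/(24m)$ and $L=\ln(1/\delta)>3$, and define
$$s=\max\big\{20,\lceil\sqrt{L\ln L}\,\rceil\big\},\qquad k=1+\Big\lceil\frac{L}{2s-9\ln s}\Big\rceil,\qquad t=4sk,\qquad q=s^2e^{-s/2}.$$
Then $L\le s^2$, $q<1$ and $2s-9\ln s\ge s/2$. It follows that
$$2L+4s\ \le\ t\ \le\ 2L+O(s+L\ln s/s)\ =\ 2L+O(\sqrt{L\ln L}). \tag{3}$$
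In particular, $e^t$ is polynomial in $m/\epsilon$. Since $k\ge2$, we have $k+1<s^{k-1}$, and so
$$(k+1)\,q^{4(k-1)}<(s^9e^{-2s})^{k-1}\le\delta. \tag{4}$$

**Definition 4.** Let $A=\{i:x_i\ge1/t\}$. Give each facility $i\notin A$ an independent exponential clock of rate $x_i$. For $a\ge0$, let $R_a$ be the set of facilities whose clocks ring by time $a$.

Thus $R_a$ contains each $i\notin A$ independently with probability $1-e^{-ax_i}$. The union of independent copies of $R_a$ and $R_b$ is distributed as $R_{a+b}$. We treat the clocks as exact; simulating them to polynomially many bits changes all probabilities by an exponentially small amount.

Given penalties $p$, we call client $j$ *active* if $p_j>B/D$, and we put
$$\theta_j(p)=\Pr\big[\lambda_j(p,A\cup R_t)\ge p_j/2\big].$$
A solution is *acceptable* if its opening cost is at most $(1+\epsilon)tK$ and its shipping cost is at most $(1+\epsilon)B$. "With high probability" means with failure probability exponentially small in the input size.

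### 3.2. The algorithm

> **Algorithm 1:** Round-or-cut$(x)$
>
> 1. Set $p_j\leftarrow2B$ for every client $j$.
> 2. Using fresh samples, estimate $\theta_j(p)$ to within $\pm\delta$ for every active client $j$. If some estimate is at most $2\delta$, halve $p_j$ for one such client and repeat this step.
> 3. Repeat the following *trial*, each time with fresh clocks.
>    - If $x$ violates (2) for $p$ and one of the at most $n+1$ sets $S=A\cup R_a$ with $0\le a\le t$, **return** that inequality.
>    - If opening $A\cup R_t$ and shipping optimally gives an acceptable solution, **return** it.

Each penalty is halved at most $\lceil\log_2(2D)\rceil$ times. By Hoeffding's inequality, polynomially many samples make all the estimates accurate with high probability. We assume from now on that they are.

Let $p$ denote the final penalties, and let $\Delta=g_p(A)$. Every active client satisfies
$$\theta_j(p)\ge\delta. \tag{5}$$
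Call $x$ *safe* if a trial finds a violated inequality with probability at most $e^{-t}$.

**Lemma 5.** *If $x$ is safe, then $\mathbb E\,h_p(A\cup R_a)\le2e^{-a}\Delta$ for $0\le a\le t$.*

**Proof.** Let $X_a=h_p(A\cup R_a)$ if no violation has occurred by time $a$, and let $X_a=0$ otherwise. While the current set is $S$, facility $i\notin S$ arrives at rate $x_i$. By (2), we therefore have $\frac{d}{da}\mathbb EX_a\le-\mathbb EX_a$, and so $\mathbb EX_a\le e^{-a}\Delta$. The outcomes with a violation contribute at most $e^{-t}\Delta$ more. □

The following lemma is the heart of the analysis. It replaces the bound $2BD$ of Section 2 by one that does not involve $D$. We prove it in Sections 3.3 and 3.4.

**Lemma 6.** *If $x$ is safe, then $\Delta\le e^{4s}B$.*

**Theorem 7.** *Suppose that some solution has opening cost at most $K$ and shipping cost at most $B$. A randomized algorithm finds, with high probability, a solution with opening cost at most $(1+\epsilon)tK$ and shipping cost at most $(1+\epsilon)B$. Here $t=2L+O(\sqrt{L\ln L})$ and $L=\ln(24m/\epsilon)$. The running time is polynomial in the input size and $1/\epsilon$.*

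**Proof.** We first show that each trial returns something with probability at least $e^{-t}$. This is clear if $x$ is not safe. Assume that $x$ is safe, let $S=A\cup R_t$, and consider three bad events.

1. *The opening cost exceeds $(1+\epsilon)tK$.* Each facility is in $S$ with probability at most $tx_i$. By Markov's inequality, this event has probability at most $1/(1+\epsilon)\le1-\epsilon/2$.

2. *We have $g_p(S)>(1+\epsilon)B$.* By Lemmas 5 and 6 and Inequality (3), $\mathbb Eh_p(S)\le2e^{4s-t}B\le2\delta^2B$. So this event has probability at most $2\delta^2/\epsilon\le\epsilon/8$.

3. *Some client $j$ whose penalty was halved has $\lambda_j(p,S)=p_j$.* Let $p'\ge p$ be the penalty vector just before the last halving of $p_j$. Lemma 2 gives $\lambda_j(p',S)\ge p_j=p'_j/2$, which happens with probability $\theta_j(p')\le3\delta$. So this event has probability at most $3\delta m=\epsilon/8$.

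With probability at least $\epsilon/4\ge e^{-t}$, none of the three occurs. In that case take an integral optimal solution $(\sigma,z)$ for $g_p(S)$. If $p_j$ was halved, then $z_j=0$ by complementary slackness. If not, then $2Bz_j\le g_p(S)<2B$, and again $z_j=0$. Hence $(S,\sigma)$ is acceptable. It follows that Algorithm 1 stops in polynomial time with high probability.

Now let $P$ be the set of $x\in[0,1]^F$ that satisfy $\sum_if_ix_i\le K$ and also (2), for every $S$ and every $p$ that Step 2 can produce. These inequalities have polynomial encoding length, and $P$ is nonempty by Lemma 3. We run the ellipsoid method for the nonemptiness problem on $P$ [13, Chapter 6]. We check the box and budget constraints directly, and we use Algorithm 1 as the separation oracle for the others. We stop as soon as Algorithm 1 returns a solution.

Until then, every answer is a valid violated inequality. The method cannot declare $P$ empty, so after polynomially many calls it reaches a point of $P$. At that point Algorithm 1 can only return a solution. □

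**Corollary 8.** *CFL has a randomized polynomial-time algorithm that, with high probability, achieves the ratio $2\ln m+O(\sqrt{\ln m\ln\ln m})$ for $m\ge3$, and a constant ratio for $m\le2$.*

**Proof.** We can test whether the optimum is zero by opening all facilities of cost zero. Otherwise, let $\epsilon=1/\lceil\ln(m+2)\rceil$. Run the algorithm of Theorem 7, with its polynomial time limit, for $K=B=1,(1+\epsilon),(1+\epsilon)^2,\dots$. Continue until $K$ exceeds the cost of the best solution that opens every facility, and return the cheapest solution found. The ratio is at most $(1+\epsilon)^2(t+1)$. □

### 3.3. Potentials

The idea behind Lemma 6 is as follows. By (5), the price of an active client decays slowly as facilities arrive: over a period of length $s$, it can stay high with probability about $e^{-s/2}$. We glue the prices from many samples into one dual solution of value about $\Delta/2$. Each contribution to this value depends on only *two* prices. By positive correlation, it survives a period of length $s$ with probability somewhat more than $e^{-s}$. But Lemma 5 says that the cost in excess of $B$ decays like $e^{-s}$. The two statements are compatible only if $\Delta/B$ is small. The two prices account for the factor 2 in our bound.

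Call the elements of $C\cup A$ *nodes*. For $y\in\mathbb R^{C\cup A}$, let
$$V(y)=\sum_{j\in C}d_jy_j-\sum_{i\in A}u_iy_i.$$

**Definition 9.** A *potential* is a nonnegative vector $\pi\in\mathbb R^{C\cup A}$ with $\pi_j\le\pi_i+c_{ij}$ for each edge $ij$ with $i\in A$. For $T\subseteq F\setminus A$, let $\lambda^T=\lambda(p,A\cup T)$. Let $\pi^T$ be the potential with $\pi^T_j=\lambda^T_j$ on clients and $\pi^T_i=\mu_i(\lambda^T)$ on $A$. Finally, let
$$G(T)=V(\pi^T)=g_p(A\cup T)+\sum_{i\in T}u_i\mu_i(\lambda^T)\ \ge0.$$

Potentials are closed under $\vee$ and $\wedge$. By Lemma 2, $\pi^T$ is nonincreasing in $T$. The next lemma is where we use that the facilities outside $A$ have small values $x_i$.

**Lemma 10.** *If $x$ is safe and $1\le a\le t$, then $\mathbb E\,G(R_a)\le2aB+11ae^{-a}\Delta$.*

**Proof.** Using $\lambda^{R_a}$ in (1) for the set $A\cup R_{a-1}$ gives
$$g_p(A\cup R_{a-1})\ge g_p(A\cup R_a)+\sum_{i\in R_a\setminus R_{a-1}}u_i\mu_i(\lambda^{R_a}).$$
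Given $R_a$, a facility $i\in R_a$ is missing from $R_{a-1}$ with probability $(e^{x_i}-1)/(e^{ax_i}-1)$. This is at least $1/(2a)$, because $ax_i\le1$. Therefore
$$\mathbb E\,G(R_a)\le2a\,\mathbb E\,g_p(A\cup R_{a-1})\le2a\,(B+2e^{1-a}\Delta),$$
where the last step is Lemma 5. The claim follows from $4e<11$. □

For each $T$, fix an optimal solution for $g_p(A\cup T)$, with shipments $\sigma^T$. Let $w^T_j=d_j-\sum_{i\in A}\sigma^T_{ij}\ge0$. Below, $\sum_{ij}$ ranges over the edges with $i\in A$. We measure the variation of a vector $y$ along these shipments by
$$\Lambda_T(y)=\sum_{ij}\sigma^T_{ij}\,|y_j-y_i|.$$

**Lemma 11.** *Let $T\subseteq F\setminus A$.*

*(a) Every potential $\pi\le\pi^T$ has $V(\pi)\le G(T)$.*

*(b) Every vector $y$ with $0\le y\le\pi^T$ satisfies*
$$V(y)=\sum_jw^T_jy_j+\sum_{ij}\sigma^T_{ij}(y_j-y_i). \tag{6}$$

*(c) We have $\sum_{ij}\sigma^T_{ij}c_{ij}\le G(T)$, and $\Lambda_T(\pi^{T'})\le2G(T)$ whenever $T\subseteq T'\subseteq F\setminus A$.*

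**Proof.** (a) Let $\lambda$ be the client part of $\pi$. Then $\lambda\le\lambda^T\le p$, and $\pi_i\ge\mu_i(\lambda)$ for $i\in A$. Hence
$$V(\pi)\le\Phi_A(\lambda)=\Phi_{A\cup T}(\lambda)+\sum_{i\in T}u_i\mu_i(\lambda)\le G(T).$$

(b) If $y_i>0$ for some $i\in A$, then $\mu_i(\lambda^T)>0$. Complementary slackness then gives $u_i=\sum_j\sigma^T_{ij}$. Substituting this and $d_j=w^T_j+\sum_{i\in A}\sigma^T_{ij}$ into $V(y)$ yields (6).

(c) Complementary slackness also gives $\pi^T_j-\pi^T_i=c_{ij}$ whenever $\sigma^T_{ij}>0$. So (6) with $y=\pi^T$ reads
$$G(T)=\sum_jw^T_j\pi^T_j+\sum_{ij}\sigma^T_{ij}c_{ij},$$
which proves the first claim. Now let $\pi=\pi^{T'}\le\pi^T$. Since $\pi$ is a potential, $|\pi_j-\pi_i|\le2c_{ij}-(\pi_j-\pi_i)$ on every edge. Summing and using (6), we get
$$\Lambda_T(\pi)\le2\sum_{ij}\sigma^T_{ij}c_{ij}+\sum_jw^T_j\pi_j-V(\pi)\le2G(T),$$
because $V(\pi)=G(T')\ge0$. □

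### 3.4. Gluing potentials

Throughout this subsection, $R$ denotes an independent copy of $R_s$. We first lower $\pi^T$ to a potential whose coordinates are all likely to survive the arrival of $R$.

**Lemma 12.** *For every $T\subseteq F\setminus A$ there is a potential $\rho^T\le\pi^T$ such that:*

*(a) $\Pr[\pi^{T\cup R}_v\ge\rho^T_v]\ge q/2$ for every node $v$;*

*(b) if $\Pr[\pi^{T\cup R}_v\ge b]\ge q$ for a node $v$ and a number $b$, then $\rho^T_v\ge b$;*

*(c) $\Lambda_T(\rho^T)\le4G(T)/q$.*

**Proof.** Write $\pi=\pi^{T\cup R}$, a random potential that takes finitely many values. For $\alpha\in(0,1)$, define the quantile
$$\rho_v(\alpha)=\max\{b:\Pr[\pi_v\ge b]\ge\alpha\}.$$
Then $0\le\rho(\alpha)\le\pi^T$. Since $\pi_j\ge b$ implies $\pi_i\ge b-c_{ij}$, the vector $\rho(\alpha)$ is a potential. For each edge,
$$\int_0^1|\rho_j(\alpha)-\rho_i(\alpha)|\,d\alpha=\int_0^\infty\big|\Pr[\pi_j\ge b]-\Pr[\pi_i\ge b]\big|\,db\le\mathbb E|\pi_j-\pi_i|.$$
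By Lemma 11(c), it follows that $\int_0^1\Lambda_T(\rho(\alpha))\,d\alpha\le2G(T)$. So some $\alpha\in[q/2,q]$ has $\Lambda_T(\rho(\alpha))\le4G(T)/q$. We take $\rho^T=\rho(\alpha)$ for this $\alpha$. □

An event determined by $R$ is *decreasing* if it continues to hold when facilities are removed from $R$. Harris's inequality [15] states that, under a product distribution, two decreasing events $E,E'$ satisfy $\Pr[E\cap E']\ge\Pr[E]\Pr[E']$.

**Lemma 13.** *Let $T_1,\dots,T_r\subseteq F\setminus A$ be fixed sets, and let $Q\le\rho^{T_1}\vee\dots\vee\rho^{T_r}$ be a potential. Then*
$$V(Q)\le\frac4{q^2}\,\mathbb E\,G(R)+\frac{33}{q^3}\sum_{l=1}^rG(T_l).$$

**Proof.** We use the following observation twice. If $\rho$ and $W$ are potentials and $y=(\rho-W)^+$, then on every edge
$$y_j-y_i+|\rho_j-\rho_i|+c_{ij}\ge0. \tag{7}$$
This holds because $W_j\le W_i+c_{ij}$, so that $\rho_j-W_j\ge\rho_i-W_i-|\rho_j-\rho_i|-c_{ij}$.

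Define $U^0=\tilde U^0=0$ and, for $l=1,\dots,r$,
$$\tilde\rho^{\,l}=\rho^{T_l}\wedge\pi^{T_l\cup R},\qquad U^l=U^{l-1}\vee\rho^{T_l},\qquad\tilde U^l=\tilde U^{l-1}\vee\tilde\rho^{\,l}.$$
All of these are potentials. Those with a tilde are random and nonincreasing in $R$.

*Comparing $Q$ with $U^r$.* The increment $y=(Q\vee U^l)-(Q\vee U^{l-1})$ equals $(\rho^{T_l}-(Q\vee U^{l-1}))^+$, and it lies between $0$ and $\pi^{T_l}$. By (6), (7) and Lemmas 11(c) and 12(c),
$$V(y)\ge-\Lambda_{T_l}(\rho^{T_l})-\sum_{ij}\sigma^{T_l}_{ij}c_{ij}\ge-\frac5q\,G(T_l).$$
Since $Q\vee U^0=Q$ and $Q\vee U^r=U^r$, summing over $l$ gives
$$V(Q)\le V(U^r)+\frac5q\sum_lG(T_l). \tag{8}$$

*Comparing $U^r$ with $\tilde U^r$.* Fix $l$, and abbreviate $T=T_l$, $\rho=\rho^{T_l}$, $\tilde\rho=\tilde\rho^{\,l}$, $W=U^{l-1}$ and $\tilde W=\tilde U^{l-1}$. The two increments are
$$y=U^l-U^{l-1}=(\rho-W)^+\qquad\text{and}\qquad\tilde y=\tilde U^l-\tilde U^{l-1}=(\tilde\rho-\tilde W)^+.$$
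Both lie between $0$ and $\pi^T$. We always have $\tilde\rho\le\rho$ and $\tilde W\le W$.

For each node $v$, the events $\{\tilde\rho_v=\rho_v\}$ and $\{\tilde W_v=W_v\}$ are decreasing. Each has probability at least $q/2$ by Lemma 12(a). For the second event, apply that lemma to an index $l'<l$ with $W_v=\rho^{T_{l'}}_v$; the case $l=1$ is trivial.

Consider a client $j$. If $\tilde\rho_j=\rho_j$, then $\tilde y_j\ge y_j$. Hence
$$\mathbb E\,\tilde y_j\ge\frac q2\,y_j\ge\frac{q^2}4\,y_j. \tag{9}$$

Next consider an edge $ij$, and let $X=\tilde y_j-\tilde y_i+|\tilde\rho_j-\tilde\rho_i|+c_{ij}$. By (7), $X\ge0$ always. By Harris's inequality, with probability at least $q^2/4$ we have both $\tilde\rho_j=\rho_j$ and $\tilde W_i=W_i$. In that case $\tilde y_j\ge y_j$ and $\tilde y_i\le y_i$, so $X\ge y_j-y_i$. Therefore, whatever the sign of $y_j-y_i$,
$$\mathbb E[\tilde y_j-\tilde y_i]\ge\frac{q^2}4(y_j-y_i)-\mathbb E|\tilde\rho_j-\tilde\rho_i|-c_{ij}. \tag{10}$$

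Since $|\min\{a,b\}-\min\{a',b'\}|\le|a-a'|+|b-b'|$, Lemmas 11(c) and 12(c) give
$$\Lambda_T(\tilde\rho)\le\Lambda_T(\rho)+\Lambda_T(\pi^{T\cup R})\le6G(T)/q.$$
Multiply (9) by $w^T_j$ and (10) by $\sigma^T_{ij}$, add, and apply (6) to both $y$ and $\tilde y$. The result is
$$\mathbb E\,V(\tilde y)\ge\frac{q^2}4V(y)-\frac7q\,G(T).$$

We now sum over $l$. Since $\tilde U^r\le\pi^R$, Lemma 11(a) gives $V(\tilde U^r)\le G(R)$, and so
$$\mathbb E\,G(R)\ge\frac{q^2}4V(U^r)-\frac7q\sum_lG(T_l).$$
Together with (8), this proves the lemma. □

**Proof of Lemma 6.** Call $T$ *good* for client $j$ if $\Pr[\lambda^{T\cup R}_j\ge p_j/2]\ge q$. In that case $\rho^T_j\ge p_j/2$ by Lemma 12(b).

Fix an active client $j$, and let $\beta$ be the probability that $R_{4s}$ is good for $j$. We claim that $\beta\ge e^{-2s}$. Write $R_t$ as a union of $k$ independent *blocks*, each of which is a union of four independent copies of $R_s$.

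Suppose that $\lambda^{R_t}_j\ge p_j/2$. One possibility is that all $k$ blocks are good. Otherwise some block $T$ is not good, and yet, by monotonicity, $\lambda^{T\cup R'}_j\ge p_j/2$ for each of the $4(k-1)$ copies $R'$ in the other blocks. Given $T$, these events are independent, and each has probability less than $q$. So (5) implies
$$\delta\le\beta^k+kq^{4(k-1)}.$$
If $\beta<e^{-2s}$, then $\beta\le q^4$, and this contradicts (4). The claim follows.

Now draw $r=\lceil Le^{2s}\rceil\le2s^2e^{2s}$ independent copies $T_1,\dots,T_r$ of $R_{4s}$. The probability that some active client has no good set among them is at most $me^{-L}<1/2$. By Markov's inequality, $\sum_lG(T_l)\le2r\,\mathbb EG(R_{4s})$ with probability at least $1/2$. We can therefore fix $T_1,\dots,T_r$ that satisfy this bound and include a good set for every active client.

Let $\kappa_j=\lambda^\emptyset_j/2$ for active clients, and let $\kappa_j=0$ for the others. Let $Q$ be the potential with $Q_j=\kappa_j$ on clients and $Q_i=\mu_i(\kappa)$ on $A$. Since $\kappa_j\le p_j/2$, the potential $\rho^{T_1}\vee\dots\vee\rho^{T_r}$ is at least $Q$ on the clients. By the definition of a potential, it is then at least $Q$ on $A$ as well.

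The inactive clients have $\sum_jd_jp_j\le B$. Also, $\Phi_A$ is concave with $\Phi_A(0)=0$. Hence
$$V(Q)=\Phi_A(\kappa)\ge\Phi_A(\lambda^\emptyset/2)-B/2\ge(\Delta-B)/2.$$
Applying Lemma 13 and then Lemma 10, we get
$$
\begin{aligned}
\Delta&\le B+\frac8{q^2}\,\mathbb EG(R_s)+\frac{132\,r}{q^3}\,\mathbb EG(R_{4s})\\
&\le B+\frac{8e^s}{s^4}\big(2sB+11se^{-s}\Delta\big)+\frac{264\,e^{7s/2}}{s^4}\big(8sB+44se^{-4s}\Delta\big)\\
&=\Big(1+\frac{16e^s+2112\,e^{7s/2}}{s^3}\Big)B+\frac{88+11616\,e^{-s/2}}{s^3}\,\Delta.
\end{aligned}
$$
For $s\ge20$, the coefficient of $B$ is at most $e^{4s}/2$ and that of $\Delta$ is at most $1/2$. Thus $\Delta\le e^{4s}B$. □

## 4. A matching lower bound

In this section, we show that the constant 2 cannot be improved. We use two known gap reductions from 3SAT, both of which run in polynomial time.

**Hypergraph vertex cover** (Dinur et al. [9]). For each fixed $\ell\ge2$, a formula can be mapped to a $2\ell$-uniform hypergraph $(\mathcal V,\mathcal E)$ and a number $a>0$ with the following property. The minimum vertex cover has size at most $a$ if the formula is satisfiable, and size more than $(2\ell-2)a$ otherwise. (The gap in [9] is any constant below $2\ell-1$.)

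**Set cover** (Dinur and Steurer [10], building on [11,18]). For each fixed $\eta>0$, a formula of length $N$ can be mapped to a set system $(\Omega,\mathcal S)$ with $|\Omega|\ge N$ and a number $b>0$ with the following property. The minimum cover has size at most $b$ if the formula is satisfiable, and size more than $(1-\eta)b\ln|\Omega|$ otherwise. (The bound $|\Omega|\ge N$ comes from the construction, which attaches a polynomially large gadget to the vertices of a label cover instance.)

Our reduction multiplies the two gaps. It uses facilities that can serve exactly two clients, as in the familiar link between edge orientations and density; see, for instance, Chandrasekaran et al. [6].

**Theorem 14.** *For every fixed $\epsilon>0$, it is NP-hard to approximate CFL within $(2-\epsilon)\ln m$. This holds even if $f_i\in\{0,1\}$, $c_{ij}\in\{0,\infty\}$, and all demands and capacities are polynomially bounded. In particular, no randomized polynomial-time algorithm achieves this ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

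**Proof.** Choose $\eta>0$ and then $\ell\ge2$ so that
$$(1-\eta)\,\frac{2\ell-2}{\ell+2}>2-\epsilon.$$
We also take $\ell$ large enough that the set cover reduction for $\eta$ gives $|\mathcal S|\le N^\ell$.

Given a formula, construct $(\mathcal V,\mathcal E)$ and $a$. Then pad the formula with redundant clauses to length $N\ge\max\{|\mathcal V|,|\mathcal E|,3\}$, and construct $(\Omega,\mathcal S)$ and $b$. Let $M=|\Omega|^\ell$. The CFL instance is as follows.

- For each hyperedge $e=\{v_1,\dots,v_{2\ell}\}$, there are $M$ *left* clients and $M$ *right* clients. Each side is indexed by the tuples $\omega\in\Omega^\ell$. Every client has demand $M$.
- For each pair of a left and a right client of the same hyperedge, there is a *free* facility. It has opening cost 0 and capacity 1, and it can serve only these two clients.
- For each $v\in\mathcal V$ and $X\in\mathcal S$, there is a *paid* facility $(v,X)$ with opening cost 1 and capacity $D$. It can serve the left client $\omega$ of $e$ if $v=v_l$ and $\omega_l\in X$ for some $l\le\ell$. It can serve the right client $\omega$ of $e$ if $v=v_{\ell+l}$ and $\omega_l\in X$ for some $l\le\ell$.

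All permitted shipments cost zero, and we may assume that all free facilities are open.

Fix a set of open paid facilities, and call a client *covered* if one of them can serve it. Suppose that $e$ has $\alpha$ uncovered left clients and $\beta$ uncovered right clients. These clients have total demand $(\alpha+\beta)M$, and they can be served by exactly $(\alpha+\beta)M-\alpha\beta$ free facilities. So feasibility requires $\alpha\beta=0$. Conversely, if $\alpha\beta=0$, each uncovered client of $e$ has its $M$ free facilities to itself. Thus the open set is feasible if and only if every hyperedge has one side entirely covered.

Call $v$ *complete* if the sets $X$ with $(v,X)$ open cover $\Omega$. If one of $v_1,\dots,v_\ell$ is complete, then all left clients of $e$ are covered. Otherwise, choosing an element $\omega_l$ missed by each $v_l$ gives an uncovered left client. The same holds on the right. Hence the open set is feasible if and only if the complete vertices form a vertex cover. The optimum is therefore the product of the minimum vertex cover size and the minimum set cover size.

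This product is at most $ab$ if the formula is satisfiable. Otherwise it exceeds $(1-\eta)(2\ell-2)\,ab\ln|\Omega|$. Since $m=2|\mathcal E|M\le|\Omega|^{\ell+2}$, the ratio between the two cases exceeds $(2-\epsilon)\ln m$. The instance has polynomial size because $\ell$ is fixed. □

## 5. Generalization to capacitated networks

In this section, we allow shipments to share the arcs of a network. The input is a directed graph on $m$ nodes. Each arc has a finite capacity and a nonnegative per-unit cost, and each node has a nonnegative demand. Some nodes are candidate sources, each with an opening cost and a supply limit. We must open sources and route one flow that meets all demands, at minimum total cost.

We call this problem *directed source location*. It is a directed, weighted form of the simultaneous source location problem of Andreev et al. [2]. For general undirected graphs, they give an algorithm that exceeds the capacities by a polylogarithmic factor. Here the capacities must be respected exactly.

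**Theorem 15.** *Directed source location on $m$ nodes has a randomized polynomial-time $(2+o(1))\ln m$-approximation algorithm. For every fixed $\epsilon>0$, approximating it within $(2-\epsilon)\ln m$ is NP-hard.*

**Proof.** For the algorithm, we use the classical reduction of a capacitated flow problem to a transportation problem. Each node becomes a client, and its demand is increased by the total capacity of its outgoing arcs. Clients of zero demand are dropped. Each candidate source becomes a facility with the same opening cost and with its supply limit as capacity; it serves only its own node, at no cost. Each arc becomes a facility with opening cost zero and the capacity of the arc. It serves its tail at no cost and its head at the cost of the arc.

A feasible flow gives a CFL solution of equal cost: each arc facility ships the flow of the arc to the head, and the rest of its capacity to the tail. Conversely, given a CFL solution, route on each arc the amount that its facility ships to the head. At each node, supply plus inflow minus outflow is then at least the original demand. Any surplus can be removed along paths without raising the cost. The instance has at most $m$ clients, so Corollary 8 applies.

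For hardness, take the instance in the proof of Theorem 14. Make each client a node, and make each paid facility a candidate source with opening cost 1 and supply limit $D$. Join each source to the clients it can serve by arcs of capacity $D$. Replace each free facility by an arc of capacity 1 from its left client to its right client. Left nodes have demand 0, right nodes have demand $M$, and all arcs have cost zero.

An uncovered right node of $e$ can meet its demand exactly when all $M$ left nodes of $e$ are covered. So the feasible sets of sources are the same as before. The number of nodes is $2|\mathcal E|M+|\mathcal V||\mathcal S|\le3|\Omega|^{\ell+1}\le|\Omega|^{\ell+2}$, and the same gap follows. □
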